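# Ranking-Based Bargaining Powers for Matching Markets with Separable Utilities: Pareto Optimality, Incentive Ratio 2+ε and a Polylogarithmic Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash-bargaining-based matching market models of Hosseini and Vazirani have two weaknesses once participants bring something of value to the market. In the Arrow-Debreu model, an agent can multiply her utility by $\Omega(n)$ by misreporting. In both that model and the two-sided one, two participants can each gain a factor $\Omega(n)$ by leaving together. We address both weaknesses by computing bargaining powers from the participants' rankings.

For separable piecewise-linear concave utilities and publicly known endowments, we obtain a polynomial-time mechanism that is exactly Pareto optimal, has incentive ratio $2+\varepsilon$, and selects an allocation in the $O(\varepsilon^{-1}\log^2 n)$-approximate core. It covers one-sided and two-sided markets, in the Fisher and Arrow-Debreu settings. For powers that depend only on rankings and endowments, the dependence on $n$ is optimal up to a factor $\log\log n$. For non-separable utilities, no Pareto optimal mechanism makes both the incentive ratio and the core factor polylogarithmic.

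**Keywords:** matching markets, nonsymmetric Nash bargaining, incentive ratio, approximate core, probabilistic serial

## 1. Introduction

Many matching markets must work without money, although their participants do not arrive empty-handed. Students hold claims on rooms. In a labor market, every worker and every firm controls its own time. A mechanism for such a market should be efficient, hard to manipulate, and not much worse for any group than going it alone.

The classical mechanism for cardinal utilities is that of Hylland and Zeckhauser (1979), abbreviated HZ. It is PPAD-hard to compute (Chen et al. 2022), and with endowments it may have no equilibrium. Hosseini and Vazirani (2021) proposed Nash bargaining in its place. Their models are convex programs, and they include a one-sided Fisher model (1LF), a one-sided Arrow-Debreu model (1LAD) and a two-sided model (2LF).

For 1LF the proposal is now well supported. Its solution is Pareto optimal, and neither envy nor the gain from misreporting exceeds a factor of 2 (Tröbst and Vazirani 2024). The other two models fare worse: Section 3.3 shows that 1LAD can be manipulated by a factor $\Omega(n)$, and that a pair can block 1LAD or 2LF by a factor $\Omega(n)$. Mixing the Fisher solution with the endowment would protect owners approximately, but it forfeits Pareto optimality.

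We therefore ask whether the guarantees of 1LF can be kept while respecting what participants own. For separable utilities they can, if ownership is respected up to a polylogarithmic factor. Ownership enters our mechanism through the *bargaining powers*, and the disagreement point stays at the origin.

### 1.1. A Connection Between Eating Times and Bargaining Prices

Let participants consume the market in the manner of the probabilistic serial rule (Bogomolnaia and Moulin 2001), each at a speed equal to her bargaining power. Let $\tau_j$ be the time at which $j$ is used up, and let $p_j$ be the dual price of $j$ in the Nash bargaining program with the same powers. We prove that
$$p_j\le O(\log n)/\tau_j .$$
For linear utilities, the right side depends only on the powers and the rankings. It therefore bounds the prices of all cardinal profiles consistent with those rankings at once.

### 1.2. Ideas Behind the Mechanism

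An approximate core allocation results if every participant's power is at least a fixed fraction of the price of what she owns. It is tempting to define powers by such a fixed-point condition. However, prices in a matching market are discontinuous in the reports, so this gives no control over incentives.

We replace prices by *scores* derived from eating times. Scores dominate prices up to a logarithmic factor, and they are Lipschitz in the eating speeds. The fixed-point map becomes a contraction, and a participant can move the entire vector of powers by only a small fraction of her own power. This suffices to preserve the incentive ratio.

Two-sided markets need one more idea. A participant's price may be high because of her own demand, although nobody ranks her highly. We handle this by having her also eat her own stock.

### 1.3. Our Results

In Section 4 we prove the price bound and the Lipschitz property.

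In Section 5 we give the mechanism (Theorem 1). It assumes separable piecewise-linear concave utilities and public endowments. It is Pareto optimal, has incentive ratio $2+\varepsilon$ even for coalitions, and lies in the $O(\varepsilon^{-1}\log^2 n)$-core. Its Nash welfare is within a factor $1+\varepsilon$ of the maximum.

In Section 6 we prove two limits, both for one-sided markets. Powers that depend only on rankings and endowments must lose a factor $\Omega(\log^2 n/\log\log n)$, even for linear utilities and single-agent coalitions (Theorem 2). With non-separable utilities, every Pareto optimal mechanism with incentive ratio $\rho$ and individual rationality factor $\beta$ has $\rho\beta^2=\Omega(n)$ (Theorem 3).

We do not obtain a constant core factor, and we do not rule one out for general mechanisms. The constant in our bound is large, so the core guarantee is an asymptotic one.

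### 1.4. Related Results

The closest results are the factor-2 guarantees of Tröbst and Vazirani (2024) for 1LF. The same incentive ratio is known for linear Fisher markets (Chen et al. 2012) and for maximum Nash welfare division (Bei et al. 2023). None of these settings has endowments. For 2LF, Hosseini and Vazirani (2021) give an instance-dependent equal-share bound, which can fall to an $O(1/n)$ fraction of the equal share.

In exchange economies, efficiency, individual rationality and truthfulness conflict (Hurwicz 1972), and competitive equilibrium can have unbounded incentive ratio (Polak 2016). Top trading cycles achieves all three for integral endowments and strict preferences, but this fails for fractional endowments (Athanassoglou and Sethuraman 2011).

Echenique et al. (2021), Garg et al. (2020) and Braverman et al. (2026) give equilibrium notions for matching markets with endowments. Our rule "a constant plus a multiple of wealth" follows the $\alpha$-slack budgets of Echenique et al., which Garg et al. iterate for dichotomous utilities.

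Garg et al. (2025) use eating times to bound the Nash welfare loss of probabilistic serial. We use them to bound individual prices of a different mechanism. The tree in Theorem 2 is inspired by the $\Theta(m\log m)$ count of houses reachable in Pareto optimal matchings (Asinowski et al. 2016). Example 3 and Theorem 3 use the classical hold-out problem; see Mailath and Postlewaite (1990).

## 2. Preliminaries

### 2.1. Nonsymmetric Nash Bargaining

Given powers $b_i>0$ and the origin as disagreement point, the nonsymmetric Nash bargaining solution maximizes $\prod_i u_i^{b_i}$ over the feasible utility vectors (Kalai 1977). We write $b(S)=\sum_{i\in S}b_i$. All norms are $\ell_1$ norms.

### 2.2. The Incentive Ratio

A mechanism maps reported utility functions to allocations. Let $x$ be its output on the true reports, and let $x'$ be its output when a nonempty set $S$ misreports. The mechanism has *incentive ratio at most $\rho$ for coalitions* if some $i\in S$ always has $u_i(x')\le\rho\,u_i(x)$, measured by her true utility. Restricting to $|S|=1$ gives the usual incentive ratio.

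## 3. Matching Market Models

### 3.1. One-Sided and Two-Sided Markets

Let $A$ and $G$ be disjoint sets of size $n$, and let $V=A\cup G$. An *allocation* is a point of $\mathcal X$, the polytope of fractional perfect matchings between $A$ and $G$. We write $x_{ij}=x_{ji}$, and set $x_{ij}=0$ for vertices on the same side.

The set of *participants* is $N=A$ in a one-sided market and $N=V$ in a two-sided market. Participant $i$ has utility
$$u_i(x)=\sum_j f_{ij}(x_{ij}).$$
Each $f_{ij}$ is nondecreasing, concave and piecewise linear, with rational data and $f_{ij}(0)=0$. We take it to be constant beyond 1. Its maximal linear pieces are called *segments*. No $u_i$ is identically zero, and reports have the same form.

A publicly known $e\in\mathcal X$ is the *endowment*. It is arbitrary in the Arrow-Debreu setting. In the Fisher setting we take the uniform endowment $e_{ij}=1/n$.

### 3.2. The Approximate Core

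For $y\in\mathbb R_+^{A\times G}$, let $y(j)=\sum_i y_{ij}$.

**Definition 1.** The vector $y$ is *available* to $S\subseteq N$ if $y(j)\le1$ for $j\in S$ and $y(j)\le\sum_{i\in S}e_{ij}$ for $j\in V\setminus S$. An allocation $x$ is in the *$\beta$-core* if, for every nonempty $S$ and every $y$ available to $S$, some $i\in S$ has $u_i(y)\le\beta u_i(x)$.

In a one-sided market, a coalition may redistribute its endowments. In a two-sided market, it may run any lottery among its members and also use their claims on outsiders. Singleton coalitions give $u_i(x)\ge u_i(e)/\beta$, which we call *$\beta$-individual rationality*.

### 3.3. Three Examples

All three examples have linear utilities, and unspecified values are zero. Recall that 1LAD maximizes $\prod_{i\in A}(u_i(x)-u_i(e))$ and 2LF maximizes $\prod_{i\in V}u_i(x)$.

**Example 1 (1LAD).** Let $n\ge3$. Agent 1 owns good $g$ and values good $h$ at 1. Agent 2 owns $h$ and values $g$ at 1. All other agents value both at 1.

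All disagreement utilities are zero and the utilities sum to at most 2, so everyone gets $2/n$. Agents 1 and 2 could get 1 each by swapping.

If agent 1 claims to value $g$ at $1/2$, the reported gains sum to at most $3/2$, and the solution splits this amount equally. Attaining that sum requires that she hold none of $g$. She therefore receives more than half of $h$, a gain by a factor above $n/4$.

**Example 2 (2LF).** Every worker values only firm 1, and every firm values only worker 1. The solution matches this pair with the probability $t$ maximizing $t^2(1-t)^{2n-2}$, namely $t=1/n$. Both gain a factor $n$ by leaving.

The last example serves only to explain why we relax individual rationality.

**Example 3 (Hold-out).** Let $n=5k$. For each $r$ modulo $k$ there are goods $h_r,l_r,q_r$, two copies of $m_r$, and five agents:

- Two brokers own one copy of $m_r$ each, and value $(h_r,m_r,l_r)$ at $(3,2,1)$.
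- Two more brokers each own half of $h_{r+1}$ and half of $q_r$, and value $(h_{r+1},m_r,q_r)$ at $(3,2,1)$.
- A seller owns $l_r$ and values $q_1$ at 1.

At the brokers' values, the goods total $9k$ and the sellers hold at least $k$. Exact individual rationality thus forces every broker to have utility 2 and to hold only goods she values. It also leaves the sellers no $h$ or $m$ goods.

Each broker then holds equal amounts of her best and worst goods. Following the cycle, the sellers together hold $z$ of every $q_r$ and $1-z$ of every $l_r$, for a common $z$. Every $z\in[0,1]$ is possible.

Some seller $r$ receives at most $1/k$ of $q_1$ when all are truthful. Let her claim to value $l_r$ at $1/2$. Pareto optimality now forces $z=1$, since the additional $q_1$ could go to her. Individual rationality then gives her at least half of $q_1$, a gain by a factor of at least $n/10$.

## 4. The Convex Program and Its Prices

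### 4.1. Primal Formulation

For powers $b\in\mathbb R_{>0}^N$, consider
$$\max\ \sum_{i\in N}b_i\ln u_i(x)\quad\text{subject to}\quad x\in\mathcal X. \tag{1}$$
Let $x^*$ be optimal, and set $\lambda_i=b_i/u_i(x^*)$.

**Lemma 1.** *Every $y\in\mathcal X$ satisfies*
$$\sum_{i\in N}\lambda_iu_i(y)\le b(N). \tag{2}$$
*Moreover, there are prices $p\in\mathbb R_+^V$ and numbers $w_{ij}\ge0$, indexed by ordered pairs on opposite sides and zero for $i\notin N$, such that*
$$\lambda_if_{ij}(t)\le\lambda_if_{ij}(x^*_{ij})+w_{ij}(t-x^*_{ij})\qquad(i\in N,\ t\ge0), \tag{3}$$
$$w_{ij}+w_{ji}\le p_i+p_j,\quad\text{with equality if }x^*_{ij}>0. \tag{4}$$

Setting $t=0$ in (3) and summing gives
$$\sum_jw_{ij}x^*_{ij}\le b_i. \tag{5}$$

### 4.2. The Eating Process

Fix speeds $s\in\mathbb R_+^N$. Every vertex $j\in V$ starts with a stock of $1/4$. Participant $i$ has two *eaters*, both of speed $s_i$, and each eater has a list of segments.

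- Her *market eater* lists the segments of positive slope of all her $f_{ij}$, by nonincreasing slope, with ties broken by index. A segment of $f_{ij}$ is located at vertex $j$.
- Her *home eater* lists one segment of infinite length, located at vertex $i$.

All eaters start at time 0. An eater consumes the stock at which her current segment is located. She moves to the next segment when she has eaten the segment's length or the stock is empty, and she stops at the end of her list. For linear utilities, the process uses only each participant's ranking of the vertices she values.

Let $z_j(t;s)$ be the amount eaten from $j$ by time $t$. Let $\tau_j(s)\in(0,\infty]$ be the time at which its stock runs out. Set $L=\lceil\log_2n\rceil+2$, and define the *score* of $j$ as
$$T_j(s)=\sum_{r=0}^{L+2}2^r\,z_j(2^{-r};s).$$

**Lemma 2.** *For all speeds $s,s'$, we have $\|T(s)-T(s')\|\le2(L+3)\|s-s'\|$.*

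### 4.3. Price Bounds

The following bound is the main technical step.

**Lemma 3.** *For any positive powers $b$, the prices of Lemma 1 satisfy $p_j\le6L/\tau_j(b)$ for every $j\in V$.*

**Corollary 1.** *If $b(N)\le4n$, then $p_j\le6L\,(1+8T_j(b))$ for every $j\in V$.*

## 5. The Mechanism

### 5.1. Computing the Powers

Fix a rational $\varepsilon\in(0,1]$ and set
$$\gamma=\frac\varepsilon5,\qquad\delta=\frac{\gamma}{4(L+3)},\qquad\eta=\frac{\varepsilon}{64n}.$$
A participant is credited with her own score and the score of her endowment:
$$\Phi_i(s)=1+\delta\Big(T_i(s)+\sum_je_{ij}T_j(s)\Big).$$
Each score has total coefficient at most $2\delta$. Hence Lemma 2 gives
$$\|\Phi(s)-\Phi(s')\|\le\gamma\|s-s'\|,\qquad\Phi(0)=\mathbf 1. \tag{6}$$

**Algorithm 1.**

1. Start with $b=\mathbf 1$. Repeat $L$ times: replace $b$ by $\Phi(b)$, rounding every entry down to a multiple of $1/\lceil20n/\gamma\rceil$.
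2. Compute a rational $\tilde x\in\mathcal X$ whose value in (1) is within $\eta^2/2$ of the optimum.
3. Output an $x\in\mathcal X$ maximizing $\sum_iu_i(x)$ subject to $u_i(x)\ge u_i(\tilde x)$ for all $i\in N$.

**Lemma 4.** *Algorithm 1 runs in polynomial time. Its powers satisfy*
$$b\ge\mathbf 1,\qquad\|\Phi(b)-b\|\le\gamma/2,\qquad b(N)\le(1+2\gamma)|N|\le4n.$$
*Its output satisfies $u_i(x)\ge(1-\eta)u_i(x^*)$ for all $i\in N$, and*
$$\sum_{i\in N}b_i\frac{u_i(y)}{u_i(x)}\le b(N)+\frac\varepsilon8\qquad\text{for all }y\in\mathcal X. \tag{7}$$

**Lemma 5.** *If a nonempty set $S$ changes its reports, and the powers change from $b$ to $b'$, then $\|b-b'\|\le\frac34\varepsilon\,b(S)$.*

### 5.2. Guarantees

**Theorem 1.** *Let $\beta=1000L(L+3)/\varepsilon$. For one-sided and two-sided markets with separable piecewise-linear concave utilities and a public endowment, Algorithm 1 is a polynomial-time mechanism with the following properties.*

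1. *Its output is Pareto optimal.*
2. *Its incentive ratio is at most $2+\varepsilon$, even for coalitions.*
3. *Its output is in the $\beta$-core.*
4. *The geometric mean of the utilities is within a factor $1+\varepsilon$ of its maximum over $\mathcal X$.*
5. *In a one-sided market, an agent values the bundle of any agent with the same endowment at most $2+\varepsilon$ times her own.*

Coalitions of sizes one and two give the following consequence for the setting of 2LF.

**Corollary 2.** *In a two-sided Fisher market with linear utilities, Algorithm 1 gives every participant at least $1/\beta$ of her utility under the uniform lottery. No worker and firm can both gain a factor above $\beta$ by matching with each other.*

**Remark 1.** In a one-sided market with the uniform endowment, all powers are equal. For linear utilities, program (1) is then 1LF.

## 6. Lower Bounds

### 6.1. Powers Computed from Rankings

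For linear utilities, our powers depend only on rankings and endowments. No rule of this kind does much better, even if incentives are ignored.

**Theorem 2.** *For infinitely many $n$, there are an endowment and strict rankings for a one-sided market with the following property. For every vector of positive powers, there are positive linear utilities consistent with the rankings under which every optimal solution of (1) gives some agent only an $O(\log\log n/\log^2n)$ fraction of the utility of her endowment.*

### 6.2. Non-Separable Utilities

The model 1NAD of Hosseini and Vazirani (2021) allows a utility to be a minimum of affine functions with nonnegative coefficients. Theorem 1 does not extend to these utilities, whatever the mechanism.

**Theorem 3.** *Let $n=3k$ with $k\ge2$, and let $\beta\ge1$ be rational. On one-sided markets with 1NAD utilities, every Pareto optimal and $\beta$-individually rational mechanism has incentive ratio at least $n/(12\beta^2)$.*

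## 7. Conclusions

For separable utilities, the efficiency and incentive guarantees of Fisher Nash bargaining are compatible with a polylogarithmic approximation of the core. This holds with endowments and with preferences on both sides. The mechanism needs only logarithmically many runs of an eating process before it solves a weighted version of the original convex program.

Two questions remain. Can powers that use cardinal information achieve a constant core factor together with a constant incentive ratio? Does Theorem 1 have an analogue for matching markets over two types of goods?

## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

The uniform allocation gives everyone positive utility, so $u_i(x^*)>0$. By concavity,
$$u_i((1-t)x^*+ty)\ge(1-t)u_i(x^*)+tu_i(y).$$
Hence $\sum_ib_i\ln((1-t)u_i(x^*)+tu_i(y))$ is maximized over $[0,1]$ at $t=0$. Its derivative there is nonpositive, which is (2).

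Thus $x^*$ maximizes $\sum_i\lambda_iu_i$ over $\mathcal X$, a problem expressible as a linear program. Let $p$ be optimal multipliers of the $2n$ matching equations. Each $x^*_{ij}$ then maximizes
$$\lambda_if_{ij}(t)+\lambda_jf_{ji}(t)-(p_i+p_j)t$$
over $t\ge0$, where terms of non-participants are omitted.

If $x^*_{ij}>0$, choose $w_{ij}$ between the right and left slopes of $\lambda_if_{ij}$ at $x^*_{ij}$, and similarly $w_{ji}$, so that they sum to $p_i+p_j$. If $x^*_{ij}=0$, choose the right slopes. This gives (3), (4) and $w\ge0$.

Finally, add a constant to the prices on $A$ and subtract it on $G$, so that the least price on $G$ is zero. Then (4) makes the prices on $A$ nonnegative. ∎

### A.2. Proof of Lemma 2

Let the $k$-th segment of eater $a$ have length $\ell_{ak}$ and location $j(a,k)$. Let $s_a$ be her speed, and let $F_{ak}$ be the time at which she leaves this segment. With $F_{a0}=0$ and $\ell/0=\infty$,
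$$F_{ak}=\max\Big\{F_{a,k-1},\ \min\{F_{a,k-1}+\ell_{ak}/s_a,\ \tau_{j(a,k)}\}\Big\}, \tag{8}$$
$$z_j(t)=\min\Big\{\tfrac14,\ \sum_{(a,k):\,j(a,k)=j}\min\{\ell_{ak},\ s_a(t-F_{a,k-1})^+\}\Big\}. \tag{9}$$

First let $s\le s'$, and mark quantities under $s'$ by primes. We claim that $\tau'\le\tau$. Otherwise, among the vertices with $\tau_j<\tau'_j$, choose one with the least $\tau_j$, and call this time $t_0$. Every vertex $v$ then has $\min\{\tau'_v,t_0\}\le\min\{\tau_v,t_0\}$.

Induction on $k$ in (8) gives $\min\{F'_{ak},t_0\}\le\min\{F_{ak},t_0\}$. By (9), $z'_j(t_0)\ge z_j(t_0)=1/4$. This contradicts $\tau'_j>t_0$ and proves the claim.

Equations (8) and (9) now give $F'\le F$ and $z'\ge z$. Each eater eats without interruption until she stops, and she stops no later under $s'$. So by time $t$ she has eaten at most $t(s'_a-s_a)$ more than under $s$. Each participant has two eaters, and therefore
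$$\sum_j|z'_j(t)-z_j(t)|=\sum_j\big(z'_j(t)-z_j(t)\big)\le2t\,\|s'-s\|.$$
Summing over the $L+3$ terms of the score proves the lemma for $s\le s'$.

For general $s,s'$, compare both with their coordinatewise minimum. The two distances to this minimum sum to $\|s-s'\|$. ∎

### A.3. Proof of Lemma 3

Suppose some vertex has price $\theta>0$ and still has stock at time $6L/\theta$. For $k=0,\dots,L$, set
$$\theta_k=\theta\Big(1-\frac k{2L}\Big),\qquad t_k=\frac{6L-4k}{\theta},\qquad U_k=\{j\in V:\ p_j\ge\theta_k,\ \tau_j>t_k\}.$$
Then $\theta_k\ge\theta/2$, $t_k\ge2L/\theta$, and $U_0\ne\emptyset$. We show that $|U_{k+1}|\ge2|U_k|$ for $k<L$. This gives $|U_L|\ge2^L>2n$, a contradiction.

Call $\lambda_i$ times the slope of a segment of participant $i$ its *scaled slope*.

*Step 1: most partners of a vertex in $U_k$ value it highly.* Fix $j\in U_k$. If $j\in N$, her home eater has not emptied her stock by time $t_k$, so
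$$b_j<\frac1{4t_k}\le\frac{\theta}{8L}.$$
By (5), the partners $i$ with $w_{ji}>\theta/(2L)$ have total mass $\sum_i x^*_{ij}$ at most $1/4$. If $j\notin N$, there are no such partners. Every other $i$ with $x^*_{ij}>0$ satisfies, by (4),
$$w_{ij}=p_i+p_j-w_{ji}\ge p_i+\theta_{k+1}\ge\theta/2. \tag{10}$$
In particular, $i$ is a participant. Let $\sigma_{ij}$ be the segment of $f_{ij}$ immediately to the left of $x^*_{ij}$. By (3), its scaled slope is at least $w_{ij}>0$, so it is on her list.

*Step 2: many of these partners have not passed that segment.* Suppose $i$'s market eater has left $\sigma_{ij}$ by time $t_k$. Since $j$ still has stock, she has eaten this segment and all earlier segments of $f_{ij}$ completely. She has therefore eaten at least $x^*_{ij}$ from $j$. Such partners have total mass at most $1/4$.

Call the remaining pairs $(i,j)$ *active*. They have mass at least $1/2$ at every $j\in U_k$. Let $I$ be the set of participants $i$ that occur as the first member of an active pair. By (5) and (10),
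$$b(I)\ge\sum_{(i,j)\text{ active}}w_{ij}x^*_{ij}\ge\frac\theta4\,|U_k|. \tag{11}$$

*Step 3: these participants eat from $U_{k+1}$.* Fix $i\in I$. Throughout $(t_{k+1},t_k)$, an interval of length $4/\theta$, her market eater is at or before the segment of one of her active pairs. She is therefore eating segments of scaled slope at least $p_i+\theta_{k+1}$.

Consider such a segment, located at $v$. If $p_v\ge\theta_{k+1}$, then $v\in U_{k+1}$, because $v$ has stock after time $t_{k+1}$.

Otherwise the scaled slope exceeds $p_i+p_v\ge w_{iv}$. By (3), the entire segment then lies in $[0,x^*_{iv}]$. Segments of this second kind contribute at least $\theta/2$ per unit length to $\lambda_iu_i(x^*)=b_i$. Their total length is thus at most $2b_i/\theta$, and eating all of them takes time at most $2/\theta$.

Hence every $i\in I$ eats from $U_{k+1}$ for time at least $2/\theta$. By (11), the total eaten from $U_{k+1}$ is at least $|U_k|/2$. Each vertex has stock $1/4$, so $|U_{k+1}|\ge2|U_k|$. ∎

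### A.4. Proof of Corollary 1

If $\tau_j>1$, Lemma 3 gives $p_j\le6L$. Suppose $\tau_j\le1$. At most one eater of each participant can visit $j$, so $\tau_j\ge1/(4b(N))\ge1/(16n)$.

Thus $r=\lfloor\log_2(1/\tau_j)\rfloor$ lies between $0$ and $L+2$, and $z_j(2^{-r})=1/4$. It follows that $T_j\ge2^r/4\ge1/(8\tau_j)$, and Lemma 3 applies. ∎

### A.5. Proof of Lemma 4

*The powers.* Rounding preserves $b\ge\mathbf 1$ and changes the vector by at most $\gamma/10$. Let $d_t$ be $\|\Phi(b)-b\|$ after $t$ rounds. By (6), $d_0\le2n\gamma$ and
$$d_{t+1}\le\gamma(d_t+\gamma/10)+\gamma/10\le d_t/5+\gamma/8.$$
So $d_L\le2n\gamma\,5^{-L}+5\gamma/32\le\gamma/2$. Comparing $\Phi(b)$ with $\Phi(0)$ gives $b(N)\le|N|+\gamma b(N)+\gamma/2$. Since $\gamma\le1/5$, this yields $b(N)\le(1+2\gamma)|N|$.

*The output.* Let $r_i=u_i(\tilde x)/u_i(x^*)$. Step 2 and (2) give
$$\sum_ib_i(r_i-1-\ln r_i)\le\eta^2/2.$$
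Every term is nonnegative, and $r-1-\ln r\ge(1-r)^2/2$ for $r\le1$. Hence $r_i\ge1-\eta$, and Step 3 lowers no utility. By (2), the left side of (7) is at most
$$b(N)/(1-\eta)\le b(N)+8n\eta=b(N)+\varepsilon/8.$$

*The running time.* Each event of the eating process finishes a segment or empties a stock. The event times solve a triangular linear system in the speeds and lengths, so they have polynomial encoding length. Rounding keeps the speeds short.

Applying (2) to the uniform allocation $y$ gives $u_i(x^*)\ge u_i(y)/(4n)$. With these lower bounds added, the ellipsoid method performs Step 2 in polynomial time (Grötschel et al. 1988). Step 3 is a linear program. ∎

### A.6. Proof of Lemma 5

Let $\Phi'$ be the map under the new reports. Let $b^0$ be $b$ with its entries in $S$ set to zero. The list of an eater of speed zero has no effect, so $\Phi(b^0)=\Phi'(b^0)$. By (6), $\|\Phi(b)-\Phi'(b)\|\le2\gamma b(S)$. Lemma 4 then gives
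$$\|b-b'\|\le\gamma+\|\Phi(b)-\Phi'(b')\|\le\gamma+2\gamma b(S)+\gamma\|b-b'\|.$$
Since $b(S)\ge1$, we obtain $\|b-b'\|\le3\gamma b(S)/(1-\gamma)\le\frac34\varepsilon\,b(S)$. ∎

### A.7. Proof of Theorem 1

*Part 1.* A Pareto improvement on $x$ would be feasible in Step 3 and would have a larger objective value.

*Part 2.* Let $S$ misreport, producing powers $b'$ and output $x'$. Put $r_i=u_i(x')/u_i(x)$, using true utilities. Apply (7) to the truthful run with $y=x'$. Apply it also to the other run with $y=x$, dropping the nonnegative terms of $S$. This gives
$$\sum_{i\in N}b_ir_i\le b(N)+\frac\varepsilon8,\qquad\sum_{i\in N\setminus S}\frac{b'_i}{r_i}\le b'(N)+\frac\varepsilon8.$$
For $i\notin S$,
$$b_ir_i+b'_i/r_i\ge2\min\{b_i,b'_i\}=b_i+b'_i-|b_i-b'_i|.$$
Adding the two inequalities and using Lemma 5,
$$\sum_{i\in S}b_ir_i\le b(S)+b'(S)+\sum_{i\in N\setminus S}|b_i-b'_i|+\frac\varepsilon4\le2b(S)+\|b-b'\|+\frac\varepsilon4\le(2+\varepsilon)\,b(S).$$
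Some $i\in S$ therefore has $r_i\le2+\varepsilon$.

*Part 3.* By Corollary 1 and $\Phi_i(b)\le b_i+\gamma/2$,
$$p_i+\sum_je_{ij}p_j\le12L+\frac{48L}\delta\big(\Phi_i(b)-1\big)\le\frac{48L}\delta\,b_i. \tag{12}$$
Let $y$ be available to $S$. Using (3), then (4), then availability and (12),
$$\sum_{i\in S}\lambda_iu_i(y)\le b(S)+\sum_{i\in S}\sum_jw_{ij}y_{ij}\le b(S)+\sum_{j\in V}p_j\,y(j)\le\Big(1+\frac{48L}\delta\Big)b(S).$$
So some $i\in S$ has $u_i(y)/u_i(x^*)\le1+960L(L+3)/\varepsilon$. Since $u_i(x)\ge\frac{63}{64}u_i(x^*)$, she has $u_i(y)\le\beta u_i(x)$.

*Part 4.* By (7) and $b\ge\mathbf 1$, the arithmetic mean of the ratios $u_i(y)/u_i(x)$ is at most $1+2\gamma+\varepsilon/8\le1+\varepsilon$. Their geometric mean is no larger.

*Part 5.* In a one-sided market, only agent $i$'s home eater visits vertex $i$. Hence $T_i$ is a fixed function of her speed. By induction on the rounds, agents $i,k$ with the same endowment have $b_i=b_k$. Let $y$ swap their bundles. Then (7) gives $b_iu_i(y)/u_i(x)\le2b_i+\varepsilon/8$, and $b_i\ge1$. ∎

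### A.8. Proof of Theorem 2

*The market.* For an integer $D\ge2$, set $Q=\lceil D/\log_2D\rceil$ and $m=QD^{Q+1}$. Place $m$ agents at each leaf of a complete binary tree of depth $D$. Then $n=2^Dm$, so $\log n=\Theta(D)$ and $QD=\Theta(\log^2n/\log\log n)$.

For $\ell\in\{1,\dots,Q\}$, put $\mu_\ell=D^\ell/m$. For every node $v$ of depth $d<D$, create a *block* $(\ell,v)$ of $D^\ell2^{D-d}$ goods. This is $\mu_\ell$ goods per agent below $v$.

Split the agents of each leaf into $QD$ equal classes, indexed by the pairs $(\ell,d)$. The agents of class $(\ell,d)$ below $v$ share block $(\ell,v)$ equally. Each thus owns $QD\mu_\ell\le1$ units of it. Add filler goods to complete the endowment to a fractional perfect matching.

An agent first ranks the blocks at the ancestors of her leaf, by increasing $\ell$ and, within each $\ell$, by increasing depth. All other goods follow. Remaining ties are broken arbitrarily.

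*The utilities.* Given $b$, let $i$ be an agent of least power, and let $(\ell,v)$ be the block she shares. Let $W$ consist of all blocks of index less than $\ell$, together with the blocks of index $\ell$ on the path from the root to $v$, inclusive.

Say that an agent *likes* the goods of $W$ located at ancestors of her leaf. These goods form a nonempty prefix of her ranking. For now, give liked goods value 1 and all others value 0. Agent $i$'s endowment has utility $QD\mu_\ell$.

*An expansion bound.* For $W_0\subseteq W$, let $\Gamma$ be the set of agents who like some good in $W_0$. We claim that
$$|W_0|\le4\mu_\ell|\Gamma|. \tag{13}$$
For a fixed index $\ell'<\ell$ and a fixed depth, the blocks meeting $W_0$ lie above disjoint subsets of $\Gamma$. They contain at most $\mu_{\ell'}|\Gamma|$ goods. Summing over indices and depths gives at most $D\sum_{\ell'<\ell}\mu_{\ell'}|\Gamma|\le2\mu_\ell|\Gamma|$.

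The blocks of index $\ell$ lie on one path and halve in size along it. Those meeting $W_0$ have total size at most twice that of the shallowest one, and hence at most $2\mu_\ell|\Gamma|$. This proves (13).

*The solution.* Let $P_k$ be the least price of a good liked by agent $k$. By (3) and (4), every liked good she holds has price $P_k$, and $\lambda_k=p_k+P_k$. If she holds any other good, then $p_k=0$. (For linear utilities, the proof of Lemma 1 allows $w_{kj}$ to be $\lambda_k$ times her value for $j$, by extending $f_{kj}$ linearly beyond 1.) Consequently $u_k(x^*)=\min\{1,b_k/P_k\}$.

Let $P$ be the least price in $W$, and let $W_0$ be the goods of $W$ with that price. The agents in $\Gamma$ draw all their utility from $W_0$, and each has power at least $b_i$. Since $P_i\ge P$, (13) gives
$$u_i(x^*)\le\min\{1,b_i/P\}\le|W_0|/|\Gamma|\le4\mu_\ell.$$

Finally, add $\xi(n+1-r)$ to every agent's value for her $r$-th choice. For $\xi>0$, the utilities are positive and strictly consistent with the rankings. The function $\prod_ku_k(x)^{b_k}$ is jointly continuous in $x$ and $\xi$, so limits of maximizers as $\xi\to0$ are maximizers. For small $\xi$, every optimum thus gives $i$ at most $5\mu_\ell$. This is at most a $5/(QD)$ fraction of the utility of her endowment. ∎

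### A.9. Proof of Theorem 3

There are $k$ sellers and $2k$ buyers. The goods are $g_1,\dots,g_k$, a prize $h$, and $2k-1$ fillers. Seller $r$ owns $g_r$, and her utility is the amount of $h$ she receives. The buyers share the prize and the fillers equally. Buyer $j$ has utility
$$\min_r\big(k\,x_{jg_r}+2\beta k\,x_{jh}\big)=c_j+2\beta k\,x_{jh},\qquad\text{where }c_j=k\min_rx_{jg_r}.$$
Her endowment has utility $\beta$, so she must receive utility at least 1.

Under truthful reports, some seller $i$ gets at most $1/k$ of the prize. Let her report $x_{ih}+x_{ig_i}/(4\beta)$, and let $x$ be the resulting allocation. We claim that $a=x_{ig_i}$ is zero.

Suppose $a>0$. Since $\sum_j(c_j+x_{jh})\le k+1<2k$, some buyer $j$ has $c_j+x_{jh}<1$. Her utility is at least 1, so $x_{jh}>0$.

Remove from every bundle the parts that add nothing to reported utility. Each buyer $j'$ keeps $c_{j'}/k$ of every $g_r$, seller $i$ keeps her share of $g_i$, and everyone keeps her share of the prize. The buyers now hold at most $1-a$ of each $g_r$, so at least $a$ of every $g_r$ with $r\ne i$ is free. Buyer $j$ has spare room.

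For small $t>0$, give buyer $j$ an additional $t$ of every $g_r$, taking the share of $g_i$ from seller $i$. Move $t/(2\beta)$ of the prize from $j$ to $i$. The buyer's utility is unchanged, the seller's reported utility rises by $t/(4\beta)$, and no bundle exceeds one unit.

Completing the result to a fractional perfect matching lowers no utility. This contradicts Pareto optimality, so $a=0$.

Now $\beta$-individual rationality for the reported utility gives $x_{ih}\ge1/(4\beta^2)$. The incentive ratio is therefore at least $k/(4\beta^2)=n/(12\beta^2)$. ∎
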